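\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{schedule}{Step-size Schedule}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Gradient Compression in Every Normed Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

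\begin{abstract}
Stochastic gradient methods in non-Euclidean spaces can need many more oracle calls than Euclidean ones, and each call returns $d$ numbers. We ask how many bits of these answers are needed. In any $d$-dimensional normed space, we solve stochastic complementary composite problems with the optimal number of oracle calls, while transmitting one bit per call plus a total that does not depend on the norm. For smooth losses this total is $\tilde O(d\sqrt{LR^2/\eps}+d\sigma^2R^2/\eps^2)$, where $R$ is the radius to which the regularizer confines $\eps$-solutions. The noise may have infinite variance, and the stochastic term is necessary in every norm. For online convex optimization with an average of $k\ge2$ bits per round, we determine the minimax regret in every norm: up to logarithmic factors, it is the full-information regret plus $\min\{T,\sqrt{dT/k}\}$. The upper bounds rest on an entropy estimate for the sub-Gaussian norm of a log-concave measure.
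\end{abstract}

\section{Introduction}

Many estimators in statistics and machine learning solve a regularized problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \Psi(x):=F(x)+H(x),
\end{equation}
where $\X\subseteq\R^d$ is closed and convex, the loss $F$ is accessed through stochastic gradients, and the regularizer $H$ is known. In bridge regression, for instance, $F$ is a least-squares risk and $H(x)=\frac\mu q\|x\|_q^q$.

The problem is \emph{complementary} \cite{DG} when $F$ is $(L,\kappa)$-weakly smooth and $H$ is $(\mu,q)$-uniformly convex in the same norm. For an accuracy $\eps$ and a noise level $\sigma$, put
\begin{equation}\label{eq:params}
R_\eps=\Big(\frac\eps\mu\Big)^{1/q},\qquad
\K=\frac{LR_\eps^\kappa}{\eps},\qquad
\V=\frac{\sigma R_\eps}{\eps},\qquad
\alpha_q=\frac{q}{q\kappa-q+\kappa}.
\end{equation}
D'Aspremont, Guzm\'an and Lezane \cite{AGL} showed that, apart from an initialization term, $O(\K^{\alpha_q}+\V^q)$ oracle calls suffice, and that this is nearly optimal. Both exponents increase with $q$, so non-Euclidean geometry is expensive when measured in calls.

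This count charges one unit for a whole vector. When samples sit on different machines, one also pays for every bit sent. The two costs appear to conflict: compressing a gradient adds noise, and these are the spaces in which noise averages out most slowly. In a general norm it is also unclear what to send, since there are no distinguished coordinates to round or discard. Our goal is to determine which pairs (calls, bits) are achievable.

\subsection{Contributions}

We show that the stochastic costs in calls and in bits can be minimized together, and that the price of the geometry is paid only in calls. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Oracle calls $T$ & Total bits\\ \hline\hline
Method of \cite{AGL}, $d$ numbers per call & $\K^{\alpha_q}+\V^q$ & $d\,\K^{\alpha_q}+d\,\V^q$\\
Theorem~\ref{thm:main} & $\K^{\alpha_q}+\V^q$ & $T+d\,\K^{\alpha_2}+d\,\V^2$\\
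Lower bound & $\K^{\alpha_q}\,(\ast)+\V^q$ & $T+d\,\V^2$\\ \hline
\end{tabular}
\caption{Complexity of \eqref{eq:problem}, omitting initialization terms and logarithmic factors. The term $(\ast)$ is from \cite{DG}, for $\ell_q$ spaces under the conditions stated there. The other lower bounds are in Theorem~\ref{thm:lower} and hold in every norm.}
\label{tab}
\end{table}

\paragraph{Upper Bounds.}
We start with a non-accelerated method, which also works against an adversary. Let $\Rad_T$ be the sequential Rademacher complexity of the space, which is the order of the best regret achievable from exact gradients. With an average of $k\geq2$ bits per round, the method has regret
\[
3\Rad_T+O\big(\log^3 d\,\sqrt{dT/k}\big)
\]
in every norm (Theorem~\ref{thm:online}). Since $\Rad_T\le\sqrt{dT}$ by John's theorem, two bits per round always give regret $\tilde O(\sqrt{dT})$.

We then give an accelerated method for \eqref{eq:problem}. It keeps the number of calls of \cite{AGL} up to a constant factor, under the same heavy-tailed noise assumption. Beyond one bit per call, its communication has the \emph{Euclidean} exponents $\alpha_2$ and $2$, whatever the norm and whatever $q$. When the stochastic cost dominates, a gradient is described on average by $\tilde O(1+d/T^{1-2/q})$ bits. For $\kappa=2$ and exact gradients, the figure is $\tilde O(1+d/T^{1/2-1/q})$.

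Both methods add the entropic barrier of a norm ball to the usual distance-generating function. At each iterate the barrier defines a local norm in which errors are harmless. We prove that the unit ball of gradients has metric entropy $O(\delta^{-2}\log^4d)$ at scale $\delta$ in this local norm (Theorem~\ref{thm:entropy}). The resulting nets serve as codebooks. The regularizer absorbs the oracle noise, as in \cite{AGL}, and the barrier absorbs the compression error.

\paragraph{Lower Bounds.}
In every norm, $\Omega(d\V^2)$ bits are necessary regardless of the number of calls, provided $H$ varies by at most $\eps$ on a ball of radius $R_\eps$, as the bridge penalty does. We also show that the online bound is tight in every norm, up to its factor $\log^3d$. Hence, when $\Rad_T\ll T$, the number of bits per gradient needed to preserve the full-information regret is
\begin{equation}\label{eq:precision}
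\tilde\Theta\big(dT/\Rad_T^2\big).
\end{equation}

\paragraph{Limitations.}
We do not prove that the deterministic term $d\K^{\alpha_2}$ is necessary. For $\kappa>1$ and $\sigma>0$ it is dominated by $d\V^2$ once $\eps$ is small. Our messages have variable length and our codebooks can be exponentially large, so we make no claim about running time.

\subsection{Related Work}

Euclidean gradient compression is well understood, both without acceleration \cite{QSGD} and with it \cite{LKQR}. The closest work to ours is that of Mayekar and Tyagi \cite{MT}. For Lipschitz problems in $\ell_q^d$ with $q\ge2$, they showed that about $d^{2/q}$ bits per gradient are necessary and sufficient to keep the rate $d^{1/2-1/q}/\sqrt T$. This agrees with \eqref{eq:precision} for $T\ge d$. Acharya, Canonne, Mayekar and Tyagi \cite{ACMT} proved lower bounds for adaptive quantizers in these spaces. Other non-Euclidean schemes sparsify coordinates or singular values \cite{ADFS,ATOMO}. For a general norm, the best earlier bounds known to us come from sending whole gradients or from passing to John's Euclidean norm. They give $d\V^q$ and $d^2\V^2$ bits respectively, the latter under finite variance. Lower bounds for a different scalar oracle, that of exact function values, appear in \cite{Kerger,Dorn}.

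Several of our ingredients are known. The entropic barrier is from \cite{BE}. Building a regularizer from a martingale inequality goes back to \cite{Pisier,SST}. Debiasing by a random level is due to \cite{RG}, and was applied to compression in \cite{ZHL}. Our accelerated method combines the use of $H$ as a distance-generating function \cite{AGL} with the anchor point of Katyusha \cite{AZ}, and it compresses gradient differences as in \cite{LKQR}. The information bound in Section~\ref{sec:lower} adapts \cite{HOW,ACMT} to messages of variable length.

Theorem~\ref{thm:entropy} is a Sudakov-type estimate. Such estimates for log-concave measures have been studied in moment metrics \cite{Latala,MMP,BMM}, whereas we need the sub-Gaussian metric. The proof uses results of Bizeul and Klartag \cite{BK} and Klartag and Lehec \cite{KL}, which come from Eldan's stochastic localization \cite{Eldan}.

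\section{Preliminaries}

Throughout, $d\ge2$ and $\|\cdot\|$ is any norm on $\R^d$. Its dual is $\|\cdot\|_*$, and the two unit balls are $\Ball$ and $\Ball_*$. We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive universal constants. We fix an Auerbach basis $(b_i)$ of the dual space, so that $\max_i|a_i|\le\|\sum_ia_ib_i\|_*\le\sum_i|a_i|$. The Bregman divergence is $D^f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$, where $\nabla f(y)$ is a specified subgradient.

\begin{definition}[Uniform convexity]
A closed convex function $f:\R^d\to\R\cup\{+\infty\}$ has \emph{modulus} $\varphi$ if
\[
f(x)+f(z)\ge2f\Big(\frac{x+z}2\Big)+\varphi(\|x-z\|)\qquad(\forall x,z).
\]
For $q\ge2$, it is \emph{$(\mu,q)$-uniformly convex} if it has modulus $c_q\mu r^q$, where $c_q=2^{1-q}/q$.
\end{definition}

This is implied by the definition in \cite{AGL}, applied at the midpoint. Adding a convex function preserves a modulus. If $z$ minimizes $f$, then $f(\frac{x+z}2)\ge f(z)$, and therefore
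\begin{equation}\label{eq:growth}
f(x)\ge f(z)+\varphi(\|x-z\|).
\end{equation}

\begin{definition}[Weak smoothness]
For $\kappa\in[1,2]$, a convex $F:\R^d\to\R$ is \emph{$(L,\kappa)$-weakly smooth} if $D^F(x,y)\le\frac L\kappa\|x-y\|^\kappa$ for all $x,y\in\R^d$.
\end{definition}

Unlike \cite{AGL}, we require this inequality on all of $\R^d$. The next lemma is the only reason.

\begin{lemma}\label{lem:diff}
For all $w,y$ and $\rho>0$, we have $\|\nabla F(y)-\nabla F(w)\|_*\le D^F(w,y)/\rho+L\rho^{\kappa-1}$.
\end{lemma}

\begin{proof}
If $\|u\|=\rho$, then
\[
\ip{\nabla F(y)-\nabla F(w)}{u}=D^F(w,y)+D^F(w+u,w)-D^F(w+u,y)\le D^F(w,y)+L\rho^\kappa.\qedhere
\]
\end{proof}

\subsection{The Compressed Oracle Model}

In the upper bounds for \eqref{eq:problem}, the indicator of $\X$ is included in $H$. We write $x^\star$ for the minimizer and $\delta(x)=\Psi(x)-\Psi(x^\star)$.

\begin{assumption}\label{as:oracle}
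$F$ is convex and $(L,\kappa)$-weakly smooth, and $H$ is proper and $(\mu,q)$-uniformly convex. A call at $x$ draws an independent sample $\xi$ and produces $G(x,\xi)$, where, with $p=q/(q-1)$,
\[
\E\,G(x,\xi)=\nabla F(x),\qquad \E\|G(x,\xi)-\nabla F(x)\|_*^p\le\sigma^p .
\]
\end{assumption}

\begin{assumption}\label{as:bits}
The answer to each call is seen only by a new worker. The worker reads the earlier messages and posts a nonempty binary word, possibly at random, from a prefix-free code that may depend on those messages. The query points and the output are functions of the posted messages and of public randomness.
\end{assumption}

We count calls and posted bits. Every worker can compute its query point from the messages, so no other communication takes place.

\subsection{The Entropic Barrier}

Let $X$ have a compactly supported density $\pi$. Define
\[
\Lambda_\pi(v)=\log\E\, e^{\ip{v}{X-\E X}},\qquad
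\|v\|_\pi=\sup_{t\ne0}\frac{\sqrt{2\Lambda_\pi(tv)}}{|t|}.
\]
By H\"older's inequality $\|\cdot\|_\pi$ is a norm, the \emph{sub-Gaussian norm} of $\pi$. If $\pi$ is supported in a ball of radius $r$, Hoeffding's lemma gives $\|v\|_\pi\le r\|v\|_*$.

The \emph{entropic barrier} \cite{BE} of the ball $z_0+2R\Ball$ is
\[
\psi(x)=\sup_\theta\big\{\ip\theta x-\log\E\, e^{\ip\theta X}\big\},\qquad X\text{ uniform on }z_0+2R\Ball .
\]
It is closed and convex, smooth in the interior of the ball and infinite elsewhere, and $\psi\ge0=\psi(z_0)$. If $\|x-z_0\|\le R$, then restricting the expectation to $x+R\Ball$ and using Jensen's inequality gives $\E e^{\ip\theta X}\ge2^{-d}e^{\ip\theta x}$. Hence
\begin{equation}\label{eq:range}
\psi(x)\le d\qquad\text{whenever }\|x-z_0\|\le R .
\end{equation}
For an interior point $z$, the density $\pi_z(x)\propto e^{\ip{\nabla\psi(z)}x}$ on the ball is log-concave and has mean $z$. We abbreviate $\|\cdot\|_{\pi_z}$ to $\|\cdot\|_z$.

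\begin{lemma}\label{lem:prox}
Let $f$ have modulus $\varphi$, let $\eta>0$, and let $z$ minimize the proper function $\Theta=f+\psi/\eta$. Then, for all $x$ and $e$,
\[
\Theta(x)+\ip{e}{x-z}\ge\Theta(z)+\varphi(\|x-z\|)-\frac\eta2\|e\|_z^2 .
\]
\end{lemma}

\begin{proof}
The point $z$ also minimizes $f+\ip{\nabla\psi(z)}\cdot/\eta$. So \eqref{eq:growth} gives
\[
\Theta(x)\ge\Theta(z)+\varphi(\|x-z\|)+D^\psi(x,z)/\eta.
\]
Taking $\theta=\nabla\psi(z)+v$ in the definition of $\psi(x)$ gives
\[
D^\psi(x,z)\ge\ip v{x-z}-\Lambda_{\pi_z}(v)\ge\ip v{x-z}-\tfrac12\|v\|_z^2.
\]
Now put $v=-\eta e$.
\end{proof}

The error $e$ uses up none of the modulus $\varphi$, which remains available for the oracle noise. The next theorem says that a short description of a gradient makes $\|e\|_z$ small. Its proof is deferred to Appendix~\ref{app}.

\begin{theorem}\label{thm:entropy}
Let $\pi$ be a log-concave density supported in a translate of $\Ball$. For every integer $k\ge1$ there is a set $\mathcal N_k\subseteq\Ball_*$ of at most $2^k$ points such that
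\[
\sup_{v\in\Ball_*}\ \min_{u\in\mathcal N_k}\|v-u\|_\pi^2\le\frac{C\log^4d}{k}.
\]
\end{theorem}

\subsection{Compression Scheme}

\begin{lemma}\label{lem:compress}
There is $\ell=C\log^6d$ with the following property. Let $\pi$ be a log-concave density supported in a ball of radius $r$, and let $\lambda>0$. There is a randomized prefix-free encoding whose decoded value $\Q(v)$ satisfies, for every $v\in\R^d$,
\[
\E\,\Q(v)=v,\qquad
\E\|\Q(v)-v\|_\pi^2\le\lambda\, r\|v\|_*,\qquad
\E[\mathrm{length}]\le1+\frac{\ell\, r\|v\|_*}{\lambda}.
\]
Moreover, $\E\|\Q(v)\|_*\le\ell\|v\|_*$.
\end{lemma}

\begin{proof}
Rescale the norm so that $r=1$.

\emph{Unit vectors.} Fix $u\in\Ball_*$ and an integer $n\ge1$. Let $J=\lceil\log_2d\rceil$ and $k_j=2^jk_0$, where $k_0=\lceil C_1n\log^5d\rceil$ and $C_1$ is a large constant. For $0\le j<J$, let $u_j$ be a point of $\mathcal N_{k_j}$ nearest to $u$ in $\|\cdot\|_\pi$. Obtain $u_J$ by unbiased random rounding of the Auerbach coordinates of $u$ to multiples of $1/(dk_J)$. Then $\E u_J=u$ and $\|u_J-u\|_*\le1/k_J$, and $u_J$ takes $O(d\log(dk_J))=O(k_J)$ bits. So every $u_j$ takes $O(k_j)$ bits and satisfies $\|u_j-u\|_\pi^2\le C\log^4d/k_j$.

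Independently select a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$, send $(j,u_0,u_{j-1},u_j)$, and decode
\[
\tilde u=u_0+2^j(u_j-u_{j-1}).
\]
With the remaining probability, send $(0,u_0)$ and decode $\tilde u=u_0$. The levels telescope, so $\E\tilde u=u$. Also $\E\|\tilde u\|_*\le1+3J$, and
\[
\E\|\tilde u-u\|_\pi^2\le C\sum_{j=0}^J2^j\,\frac{\log^4d}{k_j}=\frac{C(J+1)\log^4d}{k_0}\le\frac1n .
\]
The expected length is $O(\sum_j2^{-j}k_j)=O(n\log^6d)$.

\emph{General vectors.} For $v\neq0$, put $a=\lambda/4$, $n=\lceil\|v\|_*/a\rceil$ and $u=v/\|v\|_*$. Send a bit $\chi$ with mean $\|v\|_*/(na)$; for $v=0$, send $\chi=0$. If $\chi=1$, also send $n$ in unary and the encoding of $u$. Decode $\Q(v)=\chi na\tilde u$. This is unbiased and has the stated expected length and expected dual norm. Finally,
\[
\Q(v)-v=(\chi na-\|v\|_*)\,u+\chi na\,(\tilde u-u),
\]
and each summand has expected squared $\pi$-norm at most $a\|v\|_*$.
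\end{proof}

We write $\Q_z$ for this scheme with $\pi=\pi_z$ and $r=2R$. The last bound of the lemma serves only to make the martingale terms below integrable.

\section{Algorithms}

\subsection{Non-Accelerated Method}

Let $\X\subseteq\Ball$ be nonempty, closed and convex. In round $t$ the learner plays $z_{t-1}\in\X$, and a worker sees a subgradient $g_t\in\Ball_*$ of the current loss at that point. Define
\[
\Rad_T=\sup\ \E\Big\|\sum_{t=1}^T\epsilon_tv_t\Big\|_*,
\]
where the $\epsilon_t$ are independent uniform signs and the supremum is over functions $v_t=v_t(\epsilon_1,\dots,\epsilon_{t-1})$ with values in $\Ball_*$.

\begin{lemma}\label{lem:omega}
There is a closed convex function $\omega$ with modulus $r-2\Rad_T/T$ such that $-\Rad_T\le\omega\le0$ on $\Ball$.
\end{lemma}

\begin{proof}
For $0\le j\le T$, let $\Phi_j(\theta)=\sup\E\|\theta+\sum_{t\le j}\epsilon_tv_t\|_*$. These functions are convex, and $\|\theta\|_*\le\Phi_j(\theta)\le\|\theta\|_*+\Rad_T$. For $v\in\Ball_*$ we have $\Phi_j(\theta+v)+\Phi_j(\theta-v)\le2\Phi_{j+1}(\theta)$. So the average $\Phi=\frac1T\sum_{j<T}\Phi_j$ satisfies
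\[
\Phi(\theta+v)+\Phi(\theta-v)\le2\Phi(\theta)+2\Rad_T/T .
\]
Let $\omega$ be the convex conjugate of $\Phi$. The bounds on $\omega$ follow from those on $\Phi$. Testing $\omega(x)$ at $\theta+v$ and $\omega(z)$ at $\theta-v$ gives
\[
\omega(x)+\omega(z)\ge\ip\theta{x+z}-2\Phi(\theta)+\ip v{x-z}-2\Rad_T/T .
\]
Take the supremum over $\theta$ and $v$.
\end{proof}

\begin{algorithm}[h]
\caption{Compressed Dual Averaging}\label{alg:online}
\begin{algorithmic}
\Require horizon $T$, bit rate $k\ge2$
\State Let $\psi$ be the barrier of $2\Ball$, and set $\lambda=4\ell/k$, $\eta=\sqrt{d/(\lambda T)}$
\State $\Theta_0=\omega+\psi/\eta$ on $\X$ and $+\infty$ elsewhere;\quad $z_0=\argmin\Theta_0$
\For{$1\le t\le T$}
\State Play $z_{t-1}$; a worker posts $\tilde g_t=\Q_{z_{t-1}}(g_t)$
\State $\Theta_t=\Theta_{t-1}+\ip{\tilde g_t}\cdot$;\quad $z_t=\argmin\Theta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

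\begin{theorem}\label{thm:online}
Algorithm~\ref{alg:online} posts at most $k$ bits per round in expectation. For any $g_t\in\Ball_*$, possibly random and dependent on the past, and any fixed $u\in\X$,
\[
\E\sum_{t=1}^T\ip{g_t}{z_{t-1}-u}\le3\Rad_T+4\sqrt{\ell\, dT/k}.
\]
\end{theorem}

By convexity, this bounds the expected regret on every fixed sequence of $1$-Lipschitz convex losses. Divided by $T$, it bounds the expected error of the average iterate in stochastic convex optimization.

\begin{proof}
The expected length is at most $1+2\ell/\lambda\le k$. Let $e_t=\tilde g_t-g_t$. Apply Lemma~\ref{lem:prox} to $\Theta_{t-1}$ with $x=z_t$, and use $\ip{g_t}{z_t-z_{t-1}}\ge-\|z_t-z_{t-1}\|$. This gives
\[
\Theta_t(z_t)\ge\Theta_{t-1}(z_{t-1})+\ip{\tilde g_t}{z_{t-1}}-\frac{2\Rad_T}T-\frac\eta2\|e_t\|_{z_{t-1}}^2 .
\]
Sum over $t$. We have $\Theta_T(z_T)\le\Theta_T(u)$, and $\Theta_0(u)-\Theta_0(z_0)\le\Rad_T+d/\eta$ by \eqref{eq:range}. Hence
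\[
\sum_t\ip{\tilde g_t}{z_{t-1}-u}\le3\Rad_T+\frac d\eta+\frac\eta2\sum_t\|e_t\|^2_{z_{t-1}} .
\]
Given the past and $g_t$, the error $e_t$ has mean zero and $\E\|e_t\|_{z_{t-1}}^2\le2\lambda$. Taking expectations leaves $3\Rad_T+d/\eta+\eta\lambda T$, which is the stated bound.
\end{proof}

\subsection{Accelerated Method}

We return to problem \eqref{eq:problem}. The accelerated method runs in epochs. Each epoch begins by posting one gradient accurately, at an anchor point $w$. Later workers compress only the difference between their gradient and this one. Every query point puts a small weight on $w$, which yields a bound on the sum of the divergences $D^F(w,y_t)$. By Lemma~\ref{lem:diff}, this sum controls both the compression error and the message lengths.

A \emph{state} is a triple $(x,z,s)$ with $H(x)<\infty$ and $s\in\partial H(z)$. Its \emph{error} is
\[
V=\delta(x)+D^H(x^\star,z),
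\]
where the divergence uses the subgradient $s$.

\begin{schedule}\label{sched}
Given $\eps>0$ and $m\ge1$, take $R_\eps,\K,\V$ from \eqref{eq:params}. Let $S=1+\lfloor\K^{\alpha_2}\rfloor$. Let $T$ be the least multiple of $S$ that is at least $C_{q,\kappa}(1+\K^{\alpha_q}+\V^q)$, where $C_{q,\kappa}$ is a large enough constant. Set
\begin{gather*}
n=T/S,\qquad W=T/8,\qquad b=W/n=S/8,\qquad A_t=W+t,\\
R=mR_\eps,\qquad Z=m(\sqrt S+\V),\qquad \eta=\frac{8d}{\eps T},\qquad\lambda=\frac1{16\eta Z}.
\end{gather*}
\end{schedule}

Since $\alpha_2\le\alpha_q$, the number of calls below is $T+S=O_{q,\kappa}(1+\K^{\alpha_q}+\V^q)$.

\begin{algorithm}[h]
\caption{Accelerated Compressed Dual Averaging}\label{alg:acc}
\begin{algorithmic}
\Require state $(x_0,z_0,s_0)$, parameters from Schedule~\ref{sched}
\State Let $\psi$ be the barrier of $z_0+2R\Ball$;\quad $\Theta_0=W D^H(\cdot,z_0)+\psi/\eta$;\quad $w=x_0$
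\For{$0\le i<S$}
\State A worker calls the oracle at $w$ and posts $h$ with $\|h-G(w,\xi)\|_*\le\eps/R$
\For{$in<t\le(i+1)n$}
\State $y_t=\big[(A_{t-1}-b)x_{t-1}+bw+z_{t-1}\big]/A_t$
\State A worker posts $\Q_{z_{t-1}}(G(y_t,\xi_t)-h)$; let $\tilde G_t$ be $h$ plus this vector
\State $\Theta_t=\Theta_{t-1}+\ip{\tilde G_t}\cdot+H$;\quad $z_t=\argmin\Theta_t$
\State $x_t=\big[(A_{t-1}-b)x_{t-1}+bw+z_t\big]/A_t$
\EndFor
\State $w\gets\frac1n\sum_{t=in+1}^{(i+1)n}x_{t-1}$
\EndFor
\State Output $(x_T,z_T,s_T)$, where $s_T=\big[Ws_0-\sum_t\tilde G_t-\nabla\psi(z_T)/\eta\big]/A_T$
\end{algorithmic}
\end{algorithm}

Let $M\ge\|\nabla F(x^\star)\|_*$. This quantity enters only through a logarithm.

\begin{theorem}\label{thm:stage}
Suppose Assumption~\ref{as:oracle} holds and the input state has error $V_0\le c_qm^q\eps$. Then Algorithm~\ref{alg:acc} outputs a state whose error $V_T$ satisfies
\[
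\E V_T\le V_0/4+\eps/2 .
\]
The expected number of bits is at most
\[
T+C\ell\,dZ^2(1+V_0/\eps)+C\,dS\log\big(dm(2+\K+\V+MR_\eps/\eps)\big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:growth}, both $x_0$ and $z_0$ lie within distance $R$ of $x^\star$. Hence $\psi(x^\star)\le d$, and all iterates and anchors lie within distance $3R$ of $x^\star$. Note that $z_0$ minimizes $\Theta_0$. Write
\[
\tilde G_t=\nabla F(y_t)+\Delta_t+e_t,
\]
where $\Delta_t$ is the oracle noise and $e_t$ is the compression error. With $w$ the current anchor, put
\[
r_t=\|z_t-z_{t-1}\|,\qquad D_t=D^F(w,y_t),\qquad U_t=\Theta_t(x^\star)-\Theta_t(z_t).
\]

\emph{One step.} Let $l_t(x)=F(y_t)+\ip{\nabla F(y_t)}{x-y_t}$. Then $l_t\le F$ and $l_t(w)=F(w)-D_t$. Since $\|x_t-y_t\|=r_t/A_t$ and $A_t\ge W$, smoothness of $F$ and convexity of $H$ give
\[
A_t\Psi(x_t)\le(A_{t-1}-b)\Psi(x_{t-1})+b\Psi(w)-bD_t+l_t(z_t)+H(z_t)+LW^{1-\kappa}r_t^\kappa .
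\]
The function $\Theta_{t-1}$ is $A_{t-1}H+\psi/\eta$ plus an affine function. So Lemma~\ref{lem:prox} gives
\[
U_t-U_{t-1}\le\ip{\tilde G_t}{x^\star-z_t}+H(x^\star)-H(z_t)+\ip{e_t}{z_t-z_{t-1}}-c_q\mu Wr_t^q+\frac\eta2\|e_t\|^2_{z_{t-1}} .
\]
Add the two inequalities and use $l_t(x^\star)\le F(x^\star)$. We obtain
\begin{multline}\label{eq:step}
A_t\delta(x_t)+U_t+b\,\delta(x_{t-1})+bD_t\le A_{t-1}\delta(x_{t-1})+U_{t-1}+b\,\delta(w)\\
+\ip{\Delta_t+e_t}{x^\star-z_{t-1}}+\frac\eta2\|e_t\|_{z_{t-1}}^2+\zeta_t,
\end{multline}
where $\zeta_t=\|\Delta_t\|_*r_t+LW^{1-\kappa}r_t^\kappa-c_q\mu Wr_t^q$.

\emph{Oracle noise and curvature.} With $u=W^{1/q}r_t/R_\eps$, we have
\[
\frac{\zeta_t}\eps=\frac{\|\Delta_t\|_*R_\eps}{\eps W^{1/q}}\,u+\K W^{-1/\alpha_q}u^\kappa-c_qu^q .
\]
Use $u^\kappa\le1+u^q$ and $au\le\frac{c_q}2u^q+(2/c_q)^{p/q}a^p$. For $C_{q,\kappa}$ large enough, $\K W^{-1/\alpha_q}\le c_q/2$ and
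\[
\frac{\E\zeta_t}\eps\le\Big(\frac{2\V^q}{c_qW}\Big)^{p/q}+\K W^{-1/\alpha_q}\le\frac14 .
\]

\emph{Compression error.} Let $\gamma_t=2R\|G(y_t,\xi_t)-h\|_*$. Apply Lemma~\ref{lem:diff} with $\rho=R_\eps S^{-3/2}$. Since $\K\le S^{(3\kappa-2)/2}$, we have $RL\rho^{\kappa-1}\le m\eps\sqrt S$, and so
\begin{equation}\label{eq:gamma}
\E\gamma_t\le2R\Big(2\sigma+\frac\eps R+\frac{\E D_t}\rho+L\rho^{\kappa-1}\Big)\le4\eps Z+16bZ\,\E D_t .
\end{equation}
Lemma~\ref{lem:compress} then gives
\[
\frac\eta2\,\E\|e_t\|_{z_{t-1}}^2\le\frac{\eta\lambda}2\,\E\gamma_t\le\frac\eps8+\frac b2\,\E D_t .
\]

\emph{Summation.} Over one epoch, the terms $b\,\delta(w)$ add up to $W\delta(w)$. By convexity, the terms $b\,\delta(x_{t-1})$ add up to at least $W\delta(w')$, where $w'$ is the next anchor. These contributions telescope over the epochs. Next, $U_0\le WD^H(x^\star,z_0)+d/\eta$, and $d/\eta=\eps T/8$. Optimality of $z_T$ shows that $s_T\in\partial H(z_T)$ and
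\[
U_T=A_TD^H(x^\star,z_T)+D^\psi(x^\star,z_T)/\eta\ge A_TD^H(x^\star,z_T).
\]
The inner product in \eqref{eq:step} has mean zero. Summing \eqref{eq:step} and taking expectations therefore gives
\begin{equation}\label{eq:sum}
A_T\,\E V_T+\frac b2\sum_t\E D_t\le2WV_0+\frac{\eps T}2=T\Big(\frac{V_0}4+\frac\eps2\Big).
\end{equation}
As $A_T\ge T$, this proves the accuracy bound.

\emph{Bits.} By \eqref{eq:gamma} and \eqref{eq:sum}, $\sum_t\E\gamma_t\le ZT(8V_0+20\eps)$. So the compressed messages have expected total length at most
\[
T+\frac\ell\lambda\sum_t\E\gamma_t\le T+128\,\ell\,dZ^2\Big(\frac{8V_0}\eps+20\Big).
\]
To post $h$, round the Auerbach coordinates of $G(w,\xi)$ to multiples of $\eps/(dR)$ and use Elias's prefix-free code for integers. This takes $O(d\log(2+dR\|G(w,\xi)\|_*/\eps))$ bits. Lemma~\ref{lem:diff} with $\rho=3R$ gives $\E\|G(w,\xi)\|_*\le\sigma+M+2L(3R)^{\kappa-1}$. Jensen's inequality now yields the last term of the bound.
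\end{proof}

\paragraph{Restarting.}
The number of calls in Theorem~\ref{thm:stage} does not depend on $m$. We can therefore take the ball large enough to contain $x^\star$ at every restart with good probability, and pay for this only in bits.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:oracle} holds with $\kappa<q$, in any norm on $\R^d$. Suppose we are given $M$ and a state of error at most $\bar V$, and let $\eps\le\bar V$. There is a method obeying Assumption~\ref{as:bits} that returns a point $x$ with $\delta(x)\le\eps$ with probability at least $2/3$. It uses at most
\[
T_{\rm tot}=O_{q,\kappa}\Big(\log\frac{2\bar V}\eps+\K^{\frac q{q\kappa-q+\kappa}}+\V^q\Big)\quad\text{oracle calls}
\]
and at most
\[
O(T_{\rm tot})+\tilde O_{q,\kappa}\Big(d\,\big(1+\K^{\frac2{3\kappa-2}}+\V^2\big)\Big)\quad\text{bits}.
\]
Here $\tilde O$ hides powers of logarithms of $d$, $\bar V/\eps$, $\K$, $\V$ and $MR_\eps/\eps$.
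\end{theorem}

\begin{proof}
Let $J=\lceil\log_2(9\bar V/\eps)\rceil$, $\eps_j=2^{J-j}\eps/9$ and $m=(18J/c_q)^{1/q}$. For $j=1,\dots,J$, run Algorithm~\ref{alg:acc} with accuracy $\eps_j$, starting from the previous output. Let $V^{(j)}$ be the error after run $j$, so that $V^{(0)}\le\eps_0$.

Let $\mathcal E_j$ be the event that $V^{(i-1)}\le18J\eps_i$ for all $1\le i\le j$. It is determined before run $j$, and on it Theorem~\ref{thm:stage} applies to that run. By induction,
\[
\E\big[V^{(j)}\mathbf 1_{\mathcal E_j}\big]\le\eps_{j-1}/4+\eps_j/2=\eps_j .
\]
Markov's inequality gives $\mathbb P(\mathcal E_{j-1}\setminus\mathcal E_j)\le1/(9J)$. So $\mathcal E_J$ fails with probability at most $1/9$. Similarly, $\mathbb P(\mathcal E_J\cap\{V^{(J)}>\eps\})\le1/9$.

Since $\kappa<q$, the values of $\K$ and $\V$ at accuracy $\eps_j$ grow geometrically with $j$. Summing over $j$ gives the bound on calls. Together with $\E[V^{(j-1)}\mathbf 1_{\mathcal E_j}]\le2\eps_j$, it also bounds $\E[\mathbf 1_{\mathcal E_J}\cdot\text{total bits}]$ by a quantity of the stated order. Abort if the transcript exceeds nine times that quantity. This adds at most $1/9$ to the failure probability.
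\end{proof}

For $\kappa=q=2$ the same proof applies, with the terms in $\K$ multiplied by $J$.

\section{Lower Complexity Bounds}\label{sec:lower}

We first bound the information that a transcript carries about a hidden sign vector. We then embed that vector in an arbitrary normed space.

Let $\nu$ be uniform on $\{\pm1\}^{d'}$ and let $0<\beta\le1/2$. Given $\nu$, each worker receives an independent sample $\xi\in\{\pm1\}^{d'}$ with independent coordinates and mean $\beta\nu$. Let $\Pi$ consist of the messages and the public randomness.

\begin{lemma}\label{lem:info}
If the messages have expected total length at most $B$, then the mutual information satisfies $I(\nu;\Pi)\le32\beta^2B$.
\end{lemma}

\begin{proof}
Condition on the public randomness and the earlier messages. Let $P_\nu$ be the law of the next message $Y$ given $\nu$, and let $\nu^i$ be $\nu$ with coordinate $i$ flipped. Then
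\[
P_{\nu^i}(y)=P_\nu(y)\big(1+\E_\nu[\phi_i\mid Y=y]\big),\qquad
\phi_i=\frac{-2\beta\nu_i\xi_i}{1+\beta\nu_i\xi_i}.
\]
Given $\nu$, the $\phi_i$ are independent, centered and bounded by $4\beta$. By Jensen's inequality and Hoeffding's lemma, for every vector $a$,
\[
\ip a{\E_\nu[\phi\mid Y=y]}\le8\beta^2|a|^2+\log(1/P_\nu(y)).
\]
Optimizing over $a$ gives $|\E_\nu[\phi\mid Y=y]|^2\le32\beta^2\log(1/P_\nu(y))$. Bounding relative entropy by the $\chi^2$-divergence and then using Kraft's inequality, we get
\begin{equation}\label{eq:kraft}
\sum_i\mathrm{KL}(P_{\nu^i}\|P_\nu)\le32\beta^2\sum_yP_\nu(y)\log\frac1{P_\nu(y)}\le32\beta^2\,\E_\nu[\mathrm{length}(Y)].
\end{equation}

Suppose a bit selects the law $P$ with probability $w\ge1/2$ and the law $P'$ otherwise. Its mutual information with the outcome is at most $(1-w)\mathrm{KL}(P'\|P)\le w\,\mathrm{KL}(P'\|P)$. Hence $I(\nu_i;Y\mid\nu_{-i},\text{past})\le\E\,\mathrm{KL}(P_{\nu^i}\|P_\nu)$, where $\nu_{-i}$ denotes the other coordinates. Since the coordinates of $\nu$ are independent, $I(\nu;\Pi)\le\sum_iI(\nu_i;\Pi\mid\nu_{-i})$. The chain rule and \eqref{eq:kraft} finish the proof.
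\end{proof}

Milman's quotient of subspace theorem \cite{Milman} provides a universal constant $C_0\ge1$ with the following property. For every norm on $\R^d$ there are a subspace $E$, an integer $d'\ge d/2$ and a linear map $P:E\to\R^{d'}$ such that
\[
\{|u|\le1\}\subseteq P(\Ball\cap E)\subseteq\{|u|\le C_0\}.
\]
For $\xi\in\{\pm1\}^{d'}$, the functional $x\mapsto-\ip\xi{Px}/(C_0\sqrt{d'})$ has norm at most $1$ on $E$. Let $g(\xi)\in\Ball_*$ be a Hahn--Banach extension of it.

\subsection{Online Lower Complexity Bound}

\begin{theorem}\label{thm:onlineLB}
Fix any norm on $\R^d$ and any $k\ge2$. Let $\mathrm{Reg}(T,k)$ be the minimax expected regret over fixed sequences of $1$-Lipschitz convex losses, with at most $kT$ bits in expectation, on the worst closed convex set $\X\subseteq\Ball$. Then
\[
c\Big(\Rad_T+\min\big\{T,\sqrt{dT/k}\big\}\Big)\le\mathrm{Reg}(T,k)\le3\Rad_T+C\log^3d\cdot\min\big\{T,\sqrt{dT/k}\big\}.
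\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:online} and the trivial bound $2T$. For the lower bound, it suffices to use random loss sequences that do not depend on the learner.

On $\X=\Ball$, take the losses $\ip{\epsilon_tv_t}\cdot$. Every learner has expected loss zero, while the best point has loss $-\|\sum_t\epsilon_tv_t\|_*$. So $\mathrm{Reg}(T,k)\ge\Rad_T$.

On $\X=\Ball\cap E$, take the losses $\ip{g(\xi_t)}\cdot$. A point $u\in\X$ with $Pu=\nu/\sqrt{d'}$ has expected loss $-\beta/C_0$ per round. By Pinsker's inequality in each coordinate and Lemma~\ref{lem:info},
\[
\E\big|\E[\nu\mid\text{past}]\big|^2\le2I(\nu;\Pi)\le64\beta^2kT .
\]
So the learner's expected loss per round is at least $-8\beta^2\sqrt{kT/d'}$. With $\beta=\min\{\frac12,\frac1{16C_0}\sqrt{d'/(kT)}\}$, the regret is at least $T\beta/(2C_0)$.
\end{proof}

\subsection{Stochastic Lower Complexity Bound}

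\begin{theorem}\label{thm:lower}
Fix any norm on $\R^d$, let $0<\eps\le c\,\sigma R$, and let $H$ be any convex function that varies by at most $\eps$ on $R\Ball$. Put $\X=E\cap R\Ball$. Suppose a method obeying Assumption~\ref{as:bits} uses at most $T$ calls and $B$ bits. Suppose also that it solves \eqref{eq:problem} to accuracy $\eps$ with probability $2/3$, for every linear $F$ and every oracle as in Assumption~\ref{as:oracle}. Then
\[
B\ge c\,d\Big(\frac{\sigma R}\eps\Big)^2\qquad\text{and}\qquad T\ge\frac14\Big(\frac{\sigma R}{8\eps}\Big)^q .
\]
\end{theorem}

For $H=\frac\mu q\|\cdot\|^q$ we may take $R=R_\eps$. Since each call costs at least one bit, this matches all the stochastic terms in Theorem~\ref{thm:main}.

\begin{proof}
In both constructions below, $\min_\X F\le-4\eps$. Since $H$ varies by at most $\eps$, every $\eps$-solution $\hat x$ then has $F(\hat x)\le-2\eps$.

\emph{Bits.} Take $G=\frac\sigma2g(\xi)$ and $F(x)=\ip{\E_\nu G}x$, with $\beta=8C_0\eps/(\sigma R)\le1/2$. The noise is bounded by $\sigma$. On $\X$ we have $F(x)=-4\eps\ip\nu{Px}/(R\sqrt{d'})$. Success therefore implies
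\[
\ip\nu{P\hat x}\ge R\sqrt{d'}/2,\qquad|P\hat x|\le C_0R .
\]
If $\nu$ and $\Pi$ were independent, this event would have probability at most $p_0=\min\{1/2,\ e^{-d'/(8C_0^2)}\}$, by symmetry and Hoeffding's inequality. By data processing, $I(\nu;\Pi)$ is at least the relative entropy between Bernoulli laws with means $2/3$ and $p_0$. This is at least $cd$, and Lemma~\ref{lem:info} gives the bound on $B$.

\emph{Calls.} This is the Bernoulli argument of \cite{AGL}. Choose $v\in\Ball_*$ that attains the value $1$ on $\Ball\cap E$, and a uniform hidden sign $\nu$. Let $s=(8\eps/(\sigma R))^q$. The oracle returns $4\eps\nu v/(Rs)$ with probability $s$, and $0$ otherwise. Then $(\E\|G\|_*^p)^{1/p}=\sigma/2$, so the oracle is admissible. A successful output determines $\nu$. If $T\le1/(4s)$, all answers are zero with probability at least $3/4$, and the method fails with probability at least $3/8>1/3$.
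\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:entropy}}\label{app}

The statement is invariant under affine changes of variables, with the norm transformed accordingly. We may therefore assume that $X\sim\pi$ has mean zero and identity covariance. Its support has $\|\cdot\|$-diameter at most $2$. Let $\Gamma$ be an independent standard Gaussian vector. We will construct a seminorm $N$ such that
\begin{equation}\label{eq:goal}
\E N(\Gamma)\le C\log^3d,\qquad \Lambda_\pi(v)\le\|v\|_*N(v)\quad(\forall v).
\end{equation}
Gaussian covering estimates will then give the theorem.

\subsection{Known Results}

We use Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave, and the following facts.

\begin{enumerate}
\item[(F1)] $\E\|\Gamma\|\le C\log d\cdot\E\|X\|$ \cite[Theorem 1.5 and (10)]{BK}. In our setting this gives $\E\|\Gamma\|\le C\log d$.

\item[(F2)] If $0<t\le c/\log^2d$, then $\Cov(X\mid\sqrt tX+\Gamma)\preceq2I$ with probability at least $1-d^{-20}$. See \cite{KL} and \cite[Proposition 2.3 and (44)]{BK}.

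\item[(F3)] Suppose a density $e^{-\mathcal W}$ has $\mathcal W-|\cdot|^2/(2\varsigma)$ convex. Then it satisfies the Poincar\'e inequality $\mathrm{Var} f\le\varsigma\,\E|\nabla f|^2$. If moreover $\mathcal W$ is smooth on $\R^d$, and $f$ is a smooth bounded map into the symmetric $d\times d$ matrices with $\sum_i(\partial_if)^2\preceq4I$, then $\E\|f-\E f\|_{\rm op}\le C\sqrt{\varsigma\log d}$. This is \cite[Theorem 3.2 and \S2.12.2]{HT}, with a moment of order $\log d$.

\item[(F4)] A bounded set $A$ is covered by $2^{k/2}$ Euclidean balls of radius $C\,\E\sup_{v\in A}\ip v\Gamma/\sqrt k$. For any seminorm $N$, the Euclidean unit ball is covered by $2^{k/2}$ $N$-balls of radius $C\,\E N(\Gamma)/\sqrt k$. These are Sudakov's inequality and its dual \cite[Chapter 4]{AGM}.

\item[(F5)] $\Lambda_\pi(v)\le C|v|^2$ when $|v|\le c$, because log-concave variables of unit variance have uniformly exponential tails \cite{AGM}.
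\end{enumerate}

\subsection{The Smoothed Potential}

Fix $t=c/\log^2d\le1/8$ as in (F2). Let $f_0$ be the density of $\sqrt tX$, and let $Y=\sqrt tX+\Gamma$ have density $e^{-U}$. The law $\nu_y$ of $\sqrt tX$ given $Y=y$ has density proportional to $e^{\ip yx-|x|^2/2}f_0(x)$. Let $a(y)$ be its mean and $\Sigma(y)$ its covariance. Differentiation and (F3) give
\[
\nabla U(y)=y-a(y),\qquad\nabla^2U(y)=I-\Sigma(y),\qquad0\preceq\Sigma(y)\preceq I .
\]
Call $y$ \emph{good} if $\Sigma(y)\preceq I/4$. By (F2), $Y$ is good with probability at least $1-d^{-20}$.

\begin{lemma}\label{lem:third}
Let $Z$ be a bounded centered random vector with covariance $\Sigma$ and Poincar\'e constant at most $1$. Put $\mathcal T(h)=\E[\ip hZZZ^\top]$. Then
\[
\|\mathcal T(h)\|_{\rm HS}^2\le4\,h^\top(I-\Sigma)h,\qquad\sum_i\mathcal T(e_i)^2\preceq4I,
\]
where $(e_i)$ is the standard basis.
\end{lemma}

\begin{proof}
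The bilinear form $\mathcal E(f,g)=\E\ip{\nabla f}{\nabla g}-\Cov(f,g)$ is positive semidefinite. Take $f=\ip hZ$ and $g=Z^\top\mathcal T(h)Z$. Since $\E\nabla g=0$, we have $\mathcal E(f,g)=-\|\mathcal T(h)\|_{\rm HS}^2$. Also $\mathcal E(f,f)=h^\top(I-\Sigma)h$ and $\mathcal E(g,g)\le4\|\mathcal T(h)\|_{\rm HS}^2$. Cauchy--Schwarz gives the first claim. The second follows because the third-moment tensor is symmetric, so that $\sum_i|\mathcal T(e_i)h|^2=\|\mathcal T(h)\|_{\rm HS}^2$.
\end{proof}

When a law is tilted by $e^{s\ip h\cdot}$, the derivative of its covariance at $s=0$ is $\mathcal T(h)$. We use this in the next two lemmas.

\begin{lemma}\label{lem:few}
Let $y_1,\dots,y_n$ lie in a Euclidean ball of radius $r\ge1$. If $\|\Sigma(y_i)-\Sigma(y_j)\|_{\rm op}>1/256$ for all $i\ne j$, then $\log n\le Cr^2\log d$.
\end{lemma}

\begin{proof}
We show that $\Sigma(y)$ can be estimated from an observation that carries little information about $y$. Let $\tau=c/\log d\le1/2$. Draw $Z\sim\nu_y$ and observe $\vartheta=y+\tau Z+\sqrt\tau\,\Gamma$. The law of $Z$ given $\vartheta$ has density proportional to
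\[
e^{\ip\vartheta x-(1+\tau)|x|^2/2}f_0(x),
\]
which does not involve $y$. Let $\tilde a(\vartheta)$ and $\tilde\Sigma(\vartheta)$ be its mean and covariance, so that $\nabla\tilde a=\tilde\Sigma\preceq I$.

The negative log-density of $\vartheta$ has Hessian $\tau^{-1}I-\tilde\Sigma\succeq(2\tau)^{-1}I$. So (F3) applies to $\vartheta$ with $\varsigma=2\tau$, and gives $\Cov(\tilde a(\vartheta))\preceq2\tau I$. By Lemma~\ref{lem:third}, the matrix bound in (F3) applies to $\tilde\Sigma$. Since $\Sigma(y)=\E\tilde\Sigma(\vartheta)+\Cov(\tilde a(\vartheta))$, we obtain
\[
\E\|\tilde\Sigma(\vartheta)-\Sigma(y)\|_{\rm op}\le2\tau+C\sqrt{\tau\log d}\le1/1024
\]
when $c$ is small. So if $y=y_i$, the observation identifies $i$ with probability at least $1/2$.

Let $y_0$ be the center of the ball. The bound $\Sigma\preceq I$ gives $\mathrm{KL}(\nu_{y_i}\|\nu_{y_0})\le r^2/2$. By the chain rule, the laws of $(Z,\vartheta)$ under $y_i$ and $y_0$ have relative entropy at most $r^2/2+r^2/(2\tau)\le r^2/\tau$. Fano's inequality gives $\frac12\log n\le\log2+r^2/\tau$.
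\end{proof}

For a good $y$, write $D(x)=D^U(y+x,y)$ and $K_j=\{x:D(2x)\le j\}$. The function $D$ is convex and vanishes only at $0$. So $K_j$ is convex, $0\le D\le j/2$ on $K_j$, and $K_j\subseteq4K_{j/4}$.

\begin{lemma}\label{lem:cover}
Let $y$ be good and let $j=4^i$ with $i\in\mathbb Z$. Then $K_j$ is covered by at most $\exp(Cj\log d)$ Euclidean balls of radius $8\sqrt j$. For $i\le-3$, the ball centered at $0$ suffices.
\end{lemma}

\begin{proof}
For $x\in K_j$, let $\chi(s)=D(sx)$. By convexity, $\int_0^1\chi''=\chi'(1)\le\chi(2)\le j$. Lemma~\ref{lem:third} gives
\begin{equation}\label{eq:hs}
\|\Sigma(y+x)-\Sigma(y)\|_{\rm HS}\le\int_0^12\sqrt{\chi''(s)}\,ds\le2\sqrt j .
\end{equation}
If $j\le1/64$, then $\Sigma(y+\cdot)\preceq I/2$ on $K_j$. So $|x|^2/4\le D(x)\le j/2$, which settles the case $i\le-3$. For any $j$, goodness and \eqref{eq:hs} show that $\Sigma(y+x)$ has at most $64j$ eigenvalues above $1/2$.

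Now let $i\ge-2$, and suppose that $K_{j/4}$ is covered by $n$ balls of radius $8\sqrt{j/4}$. Since $K_j\subseteq4K_{j/4}$, the set $K_j$ is covered by at most $n$ balls of radius $r=32\sqrt j$ with centers in $K_j$. Let $A$ be the intersection of $K_j$ with one such ball, centered at $x_0$. By Lemma~\ref{lem:few}, the set $\{\Sigma(y+x):x\in A\}$ contains a $1/256$-net in operator norm of size at most $\exp(Cj\log d)$.

Take $x\in A$ and put $h=x-x_0$. We have $D(x_0)+D(x)-2D(\frac{x_0+x}2)\le j$. So some point $x'$ on the segment $[x_0,x]\subseteq A$ satisfies $h^\top(I-\Sigma(y+x'))h\le4j$. The nearest net point $\hat\Sigma$ then satisfies
\[
h^\top(I-\hat\Sigma)h\le4j+r^2/256=8j .
\]
Let $E$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue above $1/2$. Then $\dim E\le64j$, and $h$ is within distance $4\sqrt j$ of $E$. The ball of radius $r$ in $E$ is covered by $17^{64j}$ balls of radius $r/8=4\sqrt j$. Taking all choices of $\hat\Sigma$, we cover $A$ by $\exp(Cj\log d)$ balls of radius $\sqrt{32j}<8\sqrt j$.

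Thus passing from $j/4$ to $j$ adds at most $Cj\log d$ to the logarithm of the covering number. These increments form a geometric series.
\end{proof}

\begin{lemma}\label{lem:chain}
For each good $y$ there is a seminorm $[\cdot]_y$ with $\E[\Gamma]_y\le C\log^{3/2}d$ such that
\[
\ip vx\le8D(x)\,[v]_y+32\sqrt{D(x)}\,|v|\qquad(\forall v,x).
\]
\end{lemma}

\begin{proof}
The sets $\bar K_i=4^{-i}K_{4^i}$ decrease with $i$. By Lemma~\ref{lem:cover}, $\bar K_i$ has a Euclidean net $P_i$ of radius $8\cdot2^{-i}$ with $\log|P_i|\le C4^i\log d$, and $P_{-3}=\{0\}$. Let $i_0=\lceil\log_4d\rceil$ and define
\[
[v]_y=\frac{8|v|}{\sqrt d}+\sum_{i=-2}^{i_0}\max\big\{|\ip v{u-u'}|:\ u\in P_i,\ u'\in P_{i-1},\ |u-u'|\le24\cdot2^{-i}\big\}.
\]
For $v=\Gamma$, each maximum has expectation at most $C2^{-i}\sqrt{4^i\log d}=C\sqrt{\log d}$. This proves the first claim.

Every $x\in\bar K_i$ satisfies
\[
\ip vx\le[v]_y+8\cdot2^{-i}|v|.
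\]
For $i\le-3$ this is immediate. For $-3<i\le i_0$, telescope through the points of $P_{-3},\dots,P_i$ nearest to $x$. For $i>i_0$, stop at $P_{i_0}$; the remainder has length at most $8/\sqrt d$ and is covered by the first term of $[v]_y$.

Finally, given any $x\ne0$, choose $i$ with $4^{i-1}<D(x)\le4^i$. Apply the last display to $4^{-i}x/2\in\bar K_i$.
\end{proof}

The proof of Lemma~\ref{lem:cover} leaves slack in the radius, so the nets can be taken rational. Choosing the first admissible net in a fixed enumeration makes $y\mapsto[v]_y$ measurable. We set $[\cdot]_y=0$ when $y$ is not good.

\subsection{Conclusion of the Proof}

Fix $v$ and define
\[
\Omega(y)=\sup_x\big\{\ip vx-D^U(y+x,y)\big\}\ge0 .
\]
The supremum is attained, because $U$ grows quadratically. At the maximizer, $x=v+a(y+x)-a(y)$. Since $\|a(y+x)-a(y)\|\le2\sqrt t$, for every $y$ we have
\begin{equation}\label{eq:crude}
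\Omega(y)\le\ip vx\le|v|^2+2\sqrt t\,\|v\|_* .
\end{equation}
If $y$ is good and $[v]_y\le1/16$, Lemma~\ref{lem:chain} gives the better bound
\begin{equation}\label{eq:fine}
\Omega(y)\le\sup_{D\ge0}\big\{32\sqrt D\,|v|-D/2\big\}=512|v|^2 .
\end{equation}

Next we show that
\begin{equation}\label{eq:prekopa}
\log\E\,e^{\ip vY}\le\E\,\Omega(Y),
\end{equation}
following an argument from \cite{CK}. Let $U^*$ be the convex conjugate of $U$, and for $s\in[0,1]$ put
\[
U_s(y)=\sup_\theta\big\{\ip\theta y-(1-s)U^*(\theta)-sU^*(\theta+v)\big\}.
\]
This function is jointly convex in $(s,y)$, with $U_0=U$ and $U_1=U-\ip v\cdot$. By Pr\'ekopa's theorem, $\phi(s)=\log\int e^{-U_s}$ is concave, and $\phi(0)=0$. The choice $\theta=\nabla U(y)$ gives $U_s(y)\ge U(y)-s(\Omega(y)+\ip vy)$. Hence
\[
\log\E\,e^{\ip vY}=\phi(1)\le\frac{\phi(s)}s\le\frac1s\log\E\,e^{s(\Omega(Y)+\ip vY)} .
\]
Let $s\to0$. Since $\Omega$ is bounded and $Y$ is centered with Gaussian tails, we obtain \eqref{eq:prekopa}.

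The left side of \eqref{eq:prekopa} is at least $\Lambda_\pi(\sqrt tv)$. By Markov's inequality, the conditions for \eqref{eq:fine} fail at $y=Y$ with probability at most $d^{-20}+16\,\E[v]_Y$. On that event we use \eqref{eq:crude}. After replacing $v$ by $v/\sqrt t$, we get
\[
\Lambda_\pi(v)\le\frac{512}t|v|^2+\|v\|_*\Big(2d^{-20}+\frac{32}{\sqrt t}\,\E[v]_Y\Big).
\]
If $|v|\le c$, we use (F5) instead. Otherwise $d^{-20}\le C|v|/\sqrt d$. In both cases $|v|^2\le\|v\|_*\|v\|$. Therefore $\Lambda_\pi(v)\le\|v\|_*N(v)$ for the seminorm
\[
N(v)=C\Big(\frac{\|v\|}t+\frac{\E[v]_Y}{\sqrt t}+\frac{|v|}{\sqrt d}\Big).
\]
By (F1) and Lemma~\ref{lem:chain}, $\E N(\Gamma)\le C\log^3d$. This proves \eqref{eq:goal}.

By homogeneity, \eqref{eq:goal} gives $\|v\|_\pi^2\le2\|v\|_*N(v)$. By (F1) and (F4), the ball $\Ball_*$ is covered by $2^{k/2}$ Euclidean balls of radius $C\log d/\sqrt k$. By (F4) again, each of these is covered by $2^{k/2}$ $N$-balls of radius $C\log^4d/k$. Form $\mathcal N_k$ by choosing one point of $\Ball_*$ in each $N$-ball that meets $\Ball_*$. Every $v\in\Ball_*$ then has some $u\in\mathcal N_k$ with $N(v-u)\le C\log^4d/k$ and $\|v-u\|_*\le2$. Hence $\|v-u\|_\pi^2\le C\log^4d/k$. \qed

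\end{document}
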